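# Approximation Algorithms and Their Limits for a Competitive Facility Location Problem with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A service network often attracts consumers through pairs of facilities as well as single ones. In the model of Kung and Liao (2018), a firm chooses among $n$ locations to maximize a concave function of stand-alone and pairwise benefits minus construction costs. They obtain the guarantee $1/(2+r)$, where $r$ measures the spread of single-facility profits, when demand is a kink function, all network benefits are identical, and some facility is profitable alone. We keep the last assumption throughout and improve the guarantee to $1/(1+\varepsilon(1+r))$, in time polynomial in $n$ and $1/\varepsilon$. This holds for every concave demand function given by an evaluation oracle, and for network benefits determined by a fixed number of zones. For arbitrary network benefits, we obtain $1/(19n(2+r))$ under kink demand and $1/(n^2(2+r))$ when the inverse of the demand function has a convex derivative. Unless P = NP, neither exponent of $n$ can be lowered. For regular smooth demand with an arbitrary base benefit, the convexity condition is also necessary for any guarantee polynomial in $n$ and $r$, unless P = NP.

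**Keywords:** location, network effect, approximation scheme, hardness of approximation.

## 1 Introduction

A bicycle rental station is useful mainly because there are other stations to ride to. An operator must therefore count the benefits created by pairs of sites, while recognizing that the market eventually saturates. The first effect favors large networks and the second favors small ones. Profit may be a small difference between a large revenue and a large cost, so even an approximately optimal plan can be hard to find.

Kung and Liao (2018) model this trade-off and propose an algorithm called ARSA. Their main result is that ARSA earns at least $1/(2+r)$ of the optimal profit, where $r\ge-1$ is the *critical ratio* of the instance. The result requires kink demand $g(w)=\min\{w,B\}$, identical network benefits, and a location that is profitable by itself. They ask whether a guarantee survives for smooth demand or unequal network benefits.

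In this study, we strengthen their guarantee and address both questions. Our main result, Proposition 5, is an algorithm with guarantee
$$\frac{1}{1+\varepsilon(1+r)}$$
for any $\varepsilon\in(0,1]$ and any concave demand function. With identical network benefits it takes $O(n^4/\varepsilon)$ operations. The earlier bound is the case $\varepsilon=1$, and we obtain a fully polynomial-time approximation scheme (FPTAS) whenever $r$ is polynomially bounded. The algorithm also allows network benefits that depend on the zones of the two locations, provided the number of zones is fixed.

When network benefits are arbitrary, the shape of $g$ becomes decisive. Table 1 summarizes the results, with $\psi=g^{-1}$. For example, $g(w)=w^\alpha$ admits the guarantee $1/(n^2(2+r))$ for $0<\alpha\le 1/2$. For rational $\alpha\in(1/2,1)$, even an exponentially small guarantee is NP-hard to achieve.

| Demand | Network benefits | Guarantee obtained | NP-hard to guarantee |
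|---|---|---|---|
| any concave | fixed number of zones | $\frac{1}{1+\varepsilon(1+r)}$ | $n^{-c}(2+r)^{-(1-\eta)}$, for kink $g$ and one zone |
| kink | arbitrary | $\frac{1}{19n(2+r)}$ | $n^{-(1-\eta)}$, at $r=1$ |
| $\psi'$ convex | arbitrary | $\frac{1}{n^2(2+r)}$ | $n^{-(2-\eta)}$, for $g(w)=1-e^{-w}$ and $r=-1$ |
| regular, with $\psi'(0)+\psi'(2v)<2\psi'(v)$ for some $v$ | arbitrary | none | $2^{-n^c}$, at $r\le-\frac12$ |

*Table 1: Results when some location is profitable alone. Here $c\ge1$ and $\eta\in(0,1)$ are arbitrary constants.*

Section 2 reviews related work. Section 3 states the model and proves the hardness results. Section 4 presents and analyzes the algorithms, and Section 5 concludes.

## 2 Literature review

Location models with concave demand are studied by Aboolian et al. (2007), among others. More recently, Kung et al. (2026) develop approximation algorithms for a profit-maximizing model in which the benefit of a facility varies across markets. Our concern is the interaction between facilities in a single market.

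Another stream of work maximizes a submodular function minus a linear cost (Harshaw et al., 2019). Its guarantees discount the revenue rather than the profit. In addition, network benefits can make our revenue function fail to be submodular.

Knapsack problems are closer in method. Antoniadis et al. (2013) give an FPTAS for maximizing linear profit minus a convex function of total weight. This essentially covers our problem without network benefits, and we claim no novelty for that case. Our dynamic program uses the rounding idea of Ibarra and Kim (1975), and it tracks cardinalities as Caprara et al. (2000) do. Pairwise benefits appear in the quadratic knapsack problem, which has an $O(n^{2/5+\varepsilon})$-approximation for nonnegative profits (Taylor, 2016) and is inapproximable when negative profits are allowed (Rader and Woeginger, 2002). Section 4.4 borrows from Taylor the idea of grouping items by cost and selecting those of high degree.

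The closest work is Kung and Liao (2018), and we know of no later improvement of their guarantee in the presence of network benefits. We use their observation that fixing the number of facilities fixes the total network benefit when all pairs are alike. The new ingredient in our main algorithm is a score whose slope changes as locations are processed. It ties the rounding error to the spread of single-facility profits, regardless of the curvature of $g$. For smooth demand, we connect approximability to a classical inequality of Hlawka type (see Pečarić, 1986).

## 3 Model and solvability

### 3.1 The profit maximization problem

Let $I=\{1,\dots,n\}$ be the set of locations, with $n\ge2$. Location $i$ has stand-alone benefit $s_i\ge0$ and construction cost $h_i>0$. Each unordered pair has network benefit $t_{ij}\ge0$. For any numbers $a_i$ indexed by locations, we write $a(S)=\sum_{i\in S}a_i$. We also write
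$$t(S)=\sum_{\{i,j\}\subseteq S}t_{ij},\qquad f(S)=s(S)+t(S).$$
The effective demand function $g$ is nondecreasing and concave, with $g(0)=0$. The problem is
$$z^*=\max_{S\subseteq I}z(S),\qquad z(S)=g(f(S))-h(S).\tag{1}$$

Let $\pi_i=g(s_i)-h_i$ be the profit of opening $i$ alone. Put $\pi^+=\max_i\pi_i$, $\pi^-=\min_i\pi_i$, and $\Delta=\pi^+-\pi^-$.

**Assumption 1.** *Some location is profitable alone, i.e., $\pi^+>0$.*

**Definition 1.** *Under Assumption 1, the critical ratio is $r=-\pi^-/\pi^+$.*

Thus $r\ge-1$ and $\Delta=(1+r)\pi^+$. Each of the next two assumptions is used only where stated.

**Assumption 2 (kink demand).** *We have $g(w)=\min\{w,B\}$, and $s_i<B$ for all $i$.*

In this case $\pi_i=s_i-h_i$, so $r$ is exactly the ratio of Kung and Liao. Moreover,
$$z(S)=\min\{\pi(S)+t(S),\;B-h(S)\}.\tag{2}$$

**Assumption 3 ($m$ zones).** *A partition of $I$ into $m$ zones is given, and $t_{ij}$ depends only on the zones containing $i$ and $j$.*

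The guarantee $1/(2+r)$ of Kung and Liao requires all three assumptions, with $m=1$.

We denote the profit obtained by an algorithm by $z'$. The algorithm has *guarantee* $\rho$ if $z'\ge\rho z^*$ on every instance under consideration. Running times count arithmetic operations, comparisons, roundings, and exact evaluations of $g$. For rational data and rational piecewise linear $g$, our algorithms are also polynomial in the bit model. The hardness results are in the bit model with rational data.

### 3.2 Kink demand and solvability

We first show that a dependence on $r$ is unavoidable, even in the original setting.

**Proposition 1.** *Fix $\eta\in(0,1)$ and a positive integer $c$. Unless P = NP, no polynomial-time algorithm has guarantee $n^{-c}(2+r)^{-(1-\eta)}$ under Assumptions 1, 2, and 3 with $m=1$.*

*Proof.* Given $2k\ge4$ positive integers $a_i$ with even sum $2A$, it is NP-complete to decide whether some $k$ of them sum to $A$ (Garey and Johnson, 1979). Create one location for each integer, and set
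$$s_i=2a_i,\qquad h_i=2A+a_i,\qquad B=(2k+1)A+1.$$
Define the common network benefit $t$ by $t\binom k2=(2k-1)A+1\le 2kA$.

Consider a set $S$ of $l\ge1$ of these locations. If $l>k$, then $h(S)\ge B$, so $z(S)\le0$. If $l<k$, then (2) gives
$$z(S)\le 2A-2Al+2A\frac{l(l-1)}{k-1}=2A\Big(1-\frac{l(k-l)}{k-1}\Big)\le0.$$
If $l=k$, then (2) gives $z(S)=1-|a(S)-A|$.

Let $n=2k+1$ and $\theta=(8An^c)^{-\lceil1/\eta\rceil}$. Add a location with cost $B-1$ and stand-alone benefit $B-1+\theta$. It earns $\theta$ alone, and every larger set containing it costs at least $B$. Hence $z^*=1$ in a yes-instance and $z^*=\theta$ otherwise.

We have $\pi^+=\theta$ and $\pi^-\ge-2A$, so $2+r\le4A/\theta$. In a yes-instance, the stated guarantee would yield profit at least $\theta^{1-\eta}/(4An^c)\ge2\theta$. This distinguishes the two cases. □

Without the added location, the reduction shows that deciding whether $z^*>0$ is NP-hard. Assumption 1 therefore cannot simply be dropped.

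The next result shows that even nearly identical network benefits rule out a guarantee depending on $r$ alone.

**Proposition 2.** *Fix a rational $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm has guarantee $n^{-(1-\eta)}$ under Assumptions 1 and 2. This holds even if $r=1$ and all network benefits are within a factor $1+\eta$ of each other.*

*Proof.* We reduce from deciding whether an $N$-vertex graph $G$ has a $k$-clique, where $3\le k\le N$. Let $L=\lceil 8N^2/\eta\rceil^{\lceil1/\eta\rceil}$ and $K=kL$. Form $G'$ by replacing each vertex with $L$ copies, joining two copies exactly when their originals are adjacent.

Each vertex of $G'$ is a location with $s_i=L-1$ and $h_i=L$. Set $B=(K+1)L$, and add a location with stand-alone benefit $B-1$ and cost $B-2$. Then $\pi^+=1$, $\pi^-=-1$, and $n=NL+1$. Define
$$Q(l)=\binom l2+\eta\,\frac{k-2}{k-1}\cdot\frac{l^2}{2},\qquad \tau=\frac{K}{Q(K)}\ge\frac1K.$$
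The network benefit is $(1+\eta)\tau$ on edges of $G'$ and $\tau$ on all other pairs.

A set costs at least $B$ if it has more than $K$ vertices of $G'$, or if it contains the added location together with another one. Such sets earn no positive profit.

Suppose $G$ has no $k$-clique. Then neither does $G'$. By Turán's theorem (Turán, 1941), any $l$ vertices of $G'$ span at most $\frac{k-2}{k-1}\cdot\frac{l^2}{2}$ edges. Since $Q(l)/l$ is increasing, a set of $1\le l\le K$ vertices earns at most $\tau Q(l)-l\le0$. Thus $z^*=1$.

Suppose $G$ has a $k$-clique. Its $K$ copies span $\frac{k-1}{k}\cdot\frac{K^2}{2}$ edges, so (2) gives
$$z^*\ge\min\Big\{\frac{\tau\eta K^2}{2k(k-1)},\,L\Big\}\ge\frac{\eta L}{2N}.$$
As $n\le2NL$, the stated guarantee would yield profit at least $\eta L^\eta/(4N^2)\ge2$. This distinguishes the two cases. □

After clearing denominators, all numbers in this reduction are polynomially bounded. Problem (1) is therefore strongly NP-hard, and a pseudopolynomial exact algorithm for the general problem would imply P = NP.

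### 3.3 Smooth demand and solvability

For negative exponential demand, the loss can be nearly quadratic in $n$.

**Proposition 3.** *Let $g(w)=1-e^{-w}$ and fix $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm has guarantee $n^{-(2-\eta)}$ under Assumption 1, even if $r=-1$.*

*Proof.* Take an $n$-vertex graph with clique number $\omega$. Let $u=1/(8n^5)$ and $\theta=u^2/n^2$. Give each vertex $s_i=u$ and $h_i=u-u^2/2-\theta$. Set $t_{ij}=u^2+2\theta$ on edges and $t_{ij}=0$ elsewhere.

Let $S$ have $l\ge1$ vertices, $p$ adjacent pairs, and $\bar p$ nonadjacent pairs, and write $f=f(S)$. We have $t(S)\le\frac32n^2u^2$ and $f\le2nu$. Since $|g(f)-f+f^2/2|\le f^3/6$,
$$\Big|g(f)-f+\frac{l^2u^2}{2}\Big|\le\frac{f^3}{6}+\frac{t(S)(f+lu)}2\le4n^3u^3=\frac\theta2.$$
Direct substitution gives $f-l^2u^2/2-h(S)=\theta(l+2p)-u^2\bar p$. Therefore
$$\big|z(S)-\theta(l+2p)+u^2\bar p\big|\le\theta/2.$$

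If $S$ is not a clique, then $l+2p\le n^2-2$ and $\bar p\ge1$, so $z(S)<0$. If $S$ is a clique, then $l+2p=l^2$, so $\frac12\theta l^2\le z(S)\le\frac32\theta l^2$. In particular, all singletons have the same positive profit, and $r=-1$.

An algorithm with the stated guarantee must therefore return a clique of size at least $\omega/(\sqrt3\,n^{1-\eta/2})$. However, approximating maximum clique within $n^{1-\eta'}$ is NP-hard for every $\eta'>0$ (Zuckerman, 2007). □

Other smooth functions are much harder. When $g$ is continuous and strictly increasing, we write $[0,U)$ for its range, where $U\le\infty$, and $\psi$ for its inverse. The function $\psi$ is convex and $\psi(0)=0$.

**Definition 2.** *The function $g$ is regular if the following hold.*

1. *It is twice continuously differentiable on $(0,\infty)$, with $g'>0>g''$.*
2. *For some $\alpha>0$, $g(w)=O(w^\alpha)$ as $w\to0$.*
3. *On each compact subinterval of $[0,U)$, both $\psi$ and $\psi'$ can be evaluated at rational points to within $2^{-p}$, in time polynomial in $p$ and the length of the argument.*

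For regular $g$, the derivative $\psi'$ is continuous on $[0,U)$, and $\psi''$ is continuous and positive on $(0,U)$. Conditions 2 and 3 serve only to make the following reduction computable.

**Proposition 4.** *Fix a positive integer $c$ and a regular function $g$ such that*
$$\psi'(0)+\psi'(2v)<2\psi'(v)\tag{3}$$
*for some $v\in(0,U/2)$. Unless P = NP, no polynomial-time algorithm has guarantee $2^{-n^c}$ for this $g$ under Assumption 1, even if $r\le-1/2$.*

*Proof.* By continuity, we may take $v$ rational. Fix a small rational $\xi\in(0,v]$ such that $2v+2\xi<U$ and, with $y=2v+\xi$,
$$\psi'(2\xi)+\psi'(y)\le2\psi'(v),\qquad \psi(y)-\xi\psi'(y)\ge2\psi(v).\tag{4}$$
This is possible because both inequalities are strict at $\xi=0$, by (3) and the strict convexity of $\psi$. Fix positive rationals $\mu$ and $M$ with $\psi''\ge2\mu$ and $\psi'\le M$ on $[2v,2v+2\xi]$. All these constants depend only on $g$.

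Take a partition instance, consisting of positive integers $a_1,\dots,a_{n-2}$ with even sum $2A$. Put
$$\gamma=\mu\xi^2/A^2,\qquad \Gamma=\min\{\xi/A,\;\gamma/M\}.$$

We first build an instance with real benefits. It has two hubs of cost $v$ and $n-2$ ordinary locations of cost $h_i=\xi a_i/A$. Every location, including each hub, has $s_i=\psi(h_i)$. The network benefits are

- $0$ between two ordinary locations;
- $\frac12\big(\psi'(y)h_i-\psi(h_i)\big)$ between ordinary location $i$ and either hub;
- $\psi(y)-\xi\psi'(y)-2\psi(v)+\gamma$ between the hubs.

These are nonnegative by (4) and because $\psi(h_i)\le\psi'(2\xi)h_i\le\psi'(y)h_i$ for ordinary $i$.

Let $X$ be the set of ordinary locations in $S$, and let $x=h(X)\in[0,2\xi]$. Note that $z(S)\le0$ exactly when $f(S)\le\psi(h(S))$.

If $S$ has no hub, then $f(S)=\sum_{i\in X}\psi(h_i)\le\psi(x)$, so $z(S)\le0$.

If $S$ has one hub, then (4) and convexity give
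$$f(S)\le\psi(v)+\tfrac12\big(\psi'(y)+\psi'(2\xi)\big)x\le\psi(v)+\psi'(v)x\le\psi(v+x),$$
so again $z(S)\le0$.

If $S$ has both hubs, then
$$f(S)=\psi(y)+\psi'(y)(x-\xi)+\gamma,$$
whereas
$$\psi(h(S))\ge\psi(y)+\psi'(y)(x-\xi)+\mu(x-\xi)^2.$$
When $a(X)\ne A$, we have $|x-\xi|\ge\xi/A$ and hence $z(S)\le0$. When $a(X)=A$, we have $h(S)=y$ and $f(S)=\psi(y)+\gamma\ge\psi(y+\Gamma)$, so $z(S)\ge\Gamma$.

We now make the data rational. Let $\theta=2^{-n^c}\Gamma/(n+2)$, which is smaller than every cost. By regularity, we can compute a rational $\zeta>0$ of polynomial length with $g(n^2\zeta)\le\theta$. We can then round every benefit upward, by at most $\zeta$, to a rational number. Finally, reduce every cost by $\theta$.

Since $g$ is subadditive, these changes increase $z(S)$ by an amount between $|S|\theta$ and $(|S|+1)\theta$. All single-facility profits were zero, so now $\pi_i\in[\theta,2\theta]$ and $r\le-1/2$. Every set earning more than $(n+1)\theta$ gives a partition. If a partition exists, the stated guarantee yields profit at least $2^{-n^c}\Gamma=(n+2)\theta$, and so finds one. □

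## 4 Algorithms and worst-case performance analysis

Sections 4.1 to 4.3 treat arbitrary concave demand under Assumption 3. Sections 4.4 and 4.5 treat arbitrary network benefits.

### 4.1 Sorting-extension-trimming algorithm (SETA)

The *profile* of a set is the vector $\kappa$ that counts its locations in each zone. Under Assumption 3, the profile of $S$ determines $t(S)$. SETA maintains a short list of partial solutions for each profile. Fix $\varepsilon\in(0,1]$ and let $\delta=\varepsilon\Delta/n$.

**Sorting.** Number the locations so that $s_1\le\dots\le s_n$, and write $[j]=\{1,\dots,j\}$. Let $P_\kappa$ be the set of profile $\kappa$ that uses the lowest-numbered locations of every zone.

If $s_j=s_1$, put $\lambda_j=0$. Otherwise, let $\sigma_j$ be the largest stand-alone benefit strictly below $s_j$, and put
$$\lambda_j=\frac{g(s_j)-g(\sigma_j)}{s_j-\sigma_j}.$$
The *score* of a set at stage $j$ is $q_j(S)=\lambda_js(S)-h(S)$.

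Start with $\mathcal L_0=\{\emptyset\}$, and perform the next two steps for $j=1,\dots,n$.

**Extension.** For every $S\in\mathcal L_{j-1}$, record $S\cup\{j\}$ as a candidate. Let $\mathcal L'_j$ consist of these candidates and the sets in $\mathcal L_{j-1}$.

**Trimming.** Build $\mathcal L_j$ by doing the following for each profile $\kappa$ occurring in $\mathcal L'_j$.

1. Insert $P_\kappa$ into $\mathcal L_j$.
2. Group the sets $S\in\mathcal L'_j$ that have profile $\kappa$ and satisfy $q_j(S)>q_j(P_\kappa)$ by the value of
$$\big\lceil\big(q_j(S)-q_j(P_\kappa)\big)/\delta\big\rceil.$$
3. From each group, insert one set with the smallest $s(S)$ into $\mathcal L_j$.

At the end, SETA reports the most profitable recorded candidate, or the empty set if that is better. If $\Delta=0$, Lemma 1(a) below shows that no set enters step 2, so there is no division by zero.

### 4.2 An illustrative example

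Let $g(w)=\min\{2w,w+2,12\}$, $s=(1,3,4)$, $h=(1,5,4)$, and $t_{ij}=1$ for all pairs. There is one zone, and $\pi=(1,0,2)$.

- **Stage 1.** The candidate $\{1\}$ earns $1$, and $\mathcal L_1=\{\emptyset,\{1\}\}$.
- **Stage 2.** The candidates $\{2\}$ and $\{1,2\}$ earn $0$ and $1$. Here $\lambda_2=3/2$, so $q_2(\{2\})=-1/2<1/2=q_2(\{1\})$. The set $\{2\}$ is dropped.
- **Stage 3.** The candidates $\{3\}$, $\{1,3\}$, and $\{1,2,3\}$ earn $2$, $3$, and $2$.

SETA reports $\{1,3\}$, which is optimal. The only set it never generates is $\{2,3\}$, which earns $1$.

### 4.3 Worst-case performance analysis of SETA

The slope $\lambda_j$ serves two purposes. Between the benefits already processed, $g$ rises at least as fast as $\lambda_j$, which keeps the lists short. Beyond $s_j$, it rises at most as fast as $\lambda_j$, which makes trimming safe.

**Lemma 1.** *Suppose Assumption 3 holds, and let $S,T\subseteq[j]$ have the same profile $\kappa$.*

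*(a) We have $P_\kappa\subseteq[j]$, $s(P_\kappa)\le s(S)$, and $q_j(S)\le q_j(P_\kappa)+n\Delta$.*

*(b) If $s(T)\le s(S)$, then every nonempty $R\subseteq I\setminus[j]$ satisfies*
$$z(S\cup R)-z(T\cup R)\le q_j(S)-q_j(T).$$

*Proof.* We use the fact that the slope of a chord of a concave function is nonincreasing in each endpoint.

(a) Within each zone, match the elements of $P_\kappa$ and $S$ in increasing order. Every matched pair $a\in P_\kappa$, $b\in S$ has $a\le b\le j$. This gives the first two claims. Moreover,
$$\lambda_j(s_b-s_a)\le g(s_b)-g(s_a).$$
This is trivial if $s_a=s_b$. Otherwise it follows from $s_a\le\sigma_j$ and $s_b\le s_j$. Hence $q_j(\{b\})-q_j(\{a\})\le\pi_b-\pi_a\le\Delta$. Summing over the matched pairs proves the third claim.

(b) The sets $S\cup R$ and $T\cup R$ have the same profile, so
$$f(S\cup R)-f(T\cup R)=s(S)-s(T)=:d\ge0.$$
If $d=0$, the claim holds with equality. If $d>0$, then $s_1<s_j$, because $|S|=|T|$. Also $f(T\cup R)\ge s_j$, because $R$ is nonempty. Concavity gives $g(f(S\cup R))-g(f(T\cup R))\le\lambda_jd$. Subtracting $h(S)-h(T)$ completes the proof. □

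We can now prove the main result.

**Proposition 5.** *Suppose Assumption 3 holds with $m$ fixed, and let $g$ be any nondecreasing concave function with $g(0)=0$. For every $\varepsilon\in(0,1]$, SETA takes $O(n^{m+3}/\varepsilon)$ operations and obtains*
$$z'\ge\max\{\pi^+,\;z^*-\varepsilon\Delta\}.$$
*If Assumption 1 also holds, then*
$$\frac{z'}{z^*}\ge\frac1{1+\varepsilon(1+r)}.$$

*Proof.* By induction and Lemma 1(a), all sets in $\mathcal L_j$ are subsets of $[j]$. The empty set stays in every list. Every singleton is therefore a candidate, and $z'\ge\pi^+$.

Let $S^*$ be optimal. If it is empty, then $z'=z^*$. Otherwise, let $\ell$ be its largest element and put $R_j=S^*\setminus[j]$. We claim that for each $j=0,\dots,\ell-1$ there is a set $T_j\in\mathcal L_j$ with
$$z(T_j\cup R_j)\ge z^*-j\delta.\tag{5}$$

For $j=0$, take $T_0=\emptyset$. For $1\le j<\ell$, let $S=T_{j-1}\cup(S^*\cap\{j\})$. Then $S\in\mathcal L_j'$ and $S\cup R_j=T_{j-1}\cup R_{j-1}$. Let $\kappa$ be the profile of $S$. If $q_j(S)\le q_j(P_\kappa)$, take $T_j=P_\kappa$. Otherwise, let $T_j$ be the set retained from the group of $S$. In both cases $T_j$ has profile $\kappa$, and
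$$s(T_j)\le s(S),\qquad q_j(T_j)\ge q_j(S)-\delta.$$
Since $\ell\in R_j$, Lemma 1(b) applies and proves (5).

The set $T_{\ell-1}\cup R_{\ell-1}=T_{\ell-1}\cup\{\ell\}$ is a candidate at stage $\ell$. Hence $z'\ge z^*-n\delta=z^*-\varepsilon\Delta$. Under Assumption 1, this yields
$$z^*\le z'+\varepsilon(1+r)\pi^+\le\big(1+\varepsilon(1+r)\big)z'.$$

It remains to count operations. There are at most $(n+1)^m$ profiles. By Lemma 1(a), each has at most $\lceil n^2/\varepsilon\rceil$ groups. Every list thus has $O(n^{m+2}/\varepsilon)$ sets. Store each set by its profile, its totals $s(S)$ and $h(S)$, and a pointer to the set it extends. The sets $P_\kappa$ are specified by their profiles, and their totals come from prefix sums within zones. For fixed $m$, extending, evaluating, and grouping a set then take $O(1)$ operations. There are $n$ stages, which gives the stated bound. □

Taking $\varepsilon=\varepsilon'/(2+r)$ with $\varepsilon'\in(0,1]$ gives the guarantee $1/(1+\varepsilon')$ in $O(n^{m+3}(2+r)/\varepsilon')$ operations. By Proposition 1, no FPTAS exists for unrestricted $r$ unless P = NP.

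### 4.4 Arbitrary network benefits with kink demand

Suppose Assumption 2 holds. Call location $i$ *light* if $h_i\le B/4$, and *heavy* otherwise. The *block algorithm* has three steps.

**Partition.** Sort the light locations by nondecreasing cost. Cut this sequence into consecutive blocks $V_1,V_2,\dots$, making each block in turn as long as possible subject to $h(V_l)\le B/4$. Let $W_l$ be the union of the blocks after $V_l$.

**Augmentation.** For $i\in W_l$, let $d_l(i)=\sum_{j\in V_l}t_{ij}$. Sort $W_l$ by nonincreasing $d_l(i)/h_i$. Let $A_l$ be the shortest prefix of cost at least $B/4$, or all of $W_l$ if there is no such prefix. Put $C_l=V_l\cup A_l$.

**Selection.** Report the best of the sets $C_l$ and the sets of at most two locations.

**Lemma 2.** *For every $l$, we have $h(C_l)\le3B/4$ and $|C_l|\le3|V_l|$. Moreover, $d_l(R)\le4d_l(A_l)$ for every $R\subseteq W_l$ with $h(R)\le B$.*

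*Proof.* If $W_l$ is empty, the claims are immediate. Otherwise, removing the last element of $A_l$ leaves cost below $B/4$. Hence $h(A_l)\le B/2$, which gives the first claim.

Let $\mu$ be the smallest cost in $W_l$. By the maximality of $V_l$,
$$(|A_l|-1)\mu<B/4<h(V_l)+\mu\le(|V_l|+1)\mu.$$
Thus $|A_l|\le|V_l|+1\le2|V_l|$, which gives the second claim.

The last claim is clear if $A_l=W_l$. Otherwise $h(R)\le4h(A_l)$. Let $\rho$ be the ratio $d_l(i)/h_i$ of the last element of $A_l$. The set $A_l$ maximizes $d_l(\cdot)-\rho h(\cdot)$ over subsets of $W_l$, and $\rho h(A_l)\le d_l(A_l)$. Therefore
$$d_l(R)\le d_l(A_l)+\rho\big(h(R)-h(A_l)\big)\le4d_l(A_l).\qquad\square$$

**Proposition 6.** *Under Assumptions 1 and 2, with arbitrary network benefits, the block algorithm takes $O(n^2\log n)$ operations and has guarantee $1/(19n(2+r))$.*

*Proof.* The algorithm sorts $O(n)$ lists of length at most $n$. Computing all $d_l(i)$ and evaluating all candidates take $O(n^2)$ operations, since $\sum_l|C_l|\le3n$. This gives the running time.

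Let $S^*$ be optimal, so that $0<z^*\le B-h(S^*)$. We may assume $z'<z^*/4$, as otherwise the guarantee holds. Put $\beta=(2+r)z'$. Since $z'\ge\pi^+$, we have $\beta\ge z'+\Delta$.

Let $C$ be one of the sets $C_l$, or a pair contained in $S^*$. In either case,
$$B-h(C)\ge z^*/4>z'\ge z(C).$$
By (2), it follows that $z(C)=\pi(C)+t(C)$. As $-\pi_i\le\Delta$ for all $i$,
$$t(C)\le z'+\Delta|C|\le\beta|C|.\tag{6}$$

The set $S^*$ has at most three heavy locations. By (6), its pairs with a heavy member contribute at most $3n\cdot2\beta=6n\beta$ to $t(S^*)$. By Lemma 2 and (6), its pairs of light locations contribute at most
$$\sum_l\big(t(V_l)+d_l(S^*\cap W_l)\big)\le4\sum_l t(C_l)\le12\beta\sum_l|V_l|\le12n\beta.$$
Hence $z^*\le\pi(S^*)+t(S^*)\le n\pi^++18n\beta\le19n\beta$. □

Proposition 2 shows that the exponent of $n$ in this guarantee cannot be lowered unless P = NP. Proposition 1 shows the same for the exponent of $2+r$.

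### 4.5 Arbitrary network benefits with smooth demand

We finally identify smooth functions that escape Proposition 4.

**Assumption 4.** *The function $g$ is continuous and strictly increasing. Its inverse $\psi$ is continuously differentiable on $[0,U)$, and $\psi'$ is convex.*

For $K>0$, this covers $K(1-e^{-w/K})$, the smooth function in the experiments of Kung and Liao. It also covers $w/(w+K)$, $\ln(1+w)$, and $w^\alpha$ with $0<\alpha\le1/2$.

Write $D(a,b)=\psi(a+b)-\psi(a)-\psi(b)$. The following inequality of Hlawka type is classical, and we include its short proof.

**Lemma 3.** *Under Assumption 4, if $u_1,\dots,u_k\ge0$ have sum $u<U$, then*
$$\sum_i\psi(u_i)+\sum_{i<j}D(u_i,u_j)\le\psi(u).$$

*Proof.* The function $D(a,b)=\int_0^a\big(\psi'(x+b)-\psi'(x)\big)\,dx$ is convex in $b$ and vanishes at $b=0$. It is therefore superadditive in $b$. Telescoping gives
$$\psi(u)-\sum_i\psi(u_i)=\sum_jD(u_j,u_1+\dots+u_{j-1})\ge\sum_{i<j}D(u_i,u_j).\qquad\square$$

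**Proposition 7.** *Under Assumptions 1 and 4, with arbitrary network benefits, choosing the best set of at most two locations has guarantee $1/(n^2(2+r))$.*

*Proof.* Let $S^*$ be optimal. We may assume $|S^*|\ge3$. Put
$$u_i=g(s_i)=h_i+\pi_i,\qquad u=\sum_{i\in S^*}u_i,\qquad p=\binom{|S^*|}2,\qquad\beta=z'+2\Delta.$$
We claim that
$$g(f(S^*))\le u+p\beta.\tag{7}$$
This is immediate if $u+p\beta\ge U$, so assume $u+p\beta<U$.

Every pair in $S^*$ earns at most $z'$. Since $-\pi_i\le\Delta$,
$$g(s_i+s_j+t_{ij})\le h_i+h_j+z'\le u_i+u_j+\beta.$$
Applying $\psi$, and using its convexity together with $u_i+u_j\le u$, we obtain
$$t_{ij}\le\psi(u_i+u_j+\beta)-\psi(u_i)-\psi(u_j)\le D(u_i,u_j)+\psi(u+\beta)-\psi(u).$$
Sum over the pairs and add $s(S^*)=\sum_{i\in S^*}\psi(u_i)$. Lemma 3 and convexity give
$$f(S^*)\le\psi(u)+p\big(\psi(u+\beta)-\psi(u)\big)\le\psi(u+p\beta),$$
which proves (7).

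Since $z'\ge\pi^+$, we have $\beta\le2(2+r)z'$. Subtracting $h(S^*)$ from (7) yields
$$z^*\le\pi(S^*)+p\beta\le nz'+n(n-1)(2+r)z'\le n^2(2+r)z'.\qquad\square$$

By Proposition 3, the exponent $2$ cannot be lowered for negative exponential demand unless P = NP.

The convexity condition becomes necessary once we allow a *base benefit* $b\ge0$ that the firm enjoys before building anything. The additional demand is then $g_b(w)=g(b+w)-g(b)$.

**Corollary 1.** *Let $g$ be regular. Consider instances with arbitrary network benefits that satisfy Assumption 1.*

*(a) If $\psi'$ is convex, the guarantee of Proposition 7 holds for $g_b$ for every $b\ge0$.*

*(b) Otherwise, there is a fixed $b\ge0$ such that, unless P = NP, no polynomial-time algorithm for $g_b$ has guarantee $2^{-n^c}$ for any constant $c$, even if $r\le-1/2$.*

*Proof.* The inverse of $g_b$ is $u\mapsto\psi(g(b)+u)-b$. Its derivative is convex whenever $\psi'$ is, which proves (a).

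For (b), a continuous function that is not convex is not midpoint convex. Hence
$$\psi'(u_0)+\psi'(u_0+2v)<2\psi'(u_0+v)$$
for some $u_0\ge0$ and $v>0$ with $u_0+2v<U$. By continuity, we may take $u_0$ rational. Let $b=\psi(u_0)$. We have $g_b\le g$, and the inverse of $g_b$ is $u\mapsto\psi(u_0+u)-\psi(u_0)$. Thus $g_b$ is regular and satisfies (3), so Proposition 4 applies. □

Power functions need no base benefit. For rational $\alpha\in(1/2,1)$, the function $w^\alpha$ is regular, and $\psi'(u)=u^{1/\alpha-1}/\alpha$ satisfies (3) at $v=1$. Together with Proposition 7, this gives the threshold $\alpha=1/2$ stated in the introduction.

## 5 Concluding remarks

When some location is profitable alone and network benefits are determined by a fixed number of zones, the guarantee $1/(2+r)$ improves to $1/(1+\varepsilon(1+r))$ for every concave demand function. With arbitrary network benefits, no polynomial-time guarantee can depend on $r$ alone unless P = NP. Guarantees polynomial in $n$ and $r$ remain available for kink demand and for demand whose inverse has a convex derivative.

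Several questions remain. The running time of SETA has the number of zones in its exponent, and we do not know whether this is necessary. Propositions 2 to 4 use specially constructed network benefits, so benefits that decay with geographic distance may allow better guarantees. Finally, our analysis concerns only the worst case, and we have not compared SETA with ARSA numerically.
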